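# CONVEX DEMIXING UNDER LOCAL SUBSPACE COHERENCE: WORST-CASE OPTIMAL LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the separation, by $\ell_1$ minimization, of two signals that are sparse in orthonormal bases of $\mathbb R^n$. One support is fixed, the other contains each index $j$ independently with probability $p_j$, and the signs are random. Zhou and Liang gave the exactness condition $1-p_j\gtrsim\mu_j\log^2n$, where $\mu_j$ is the local subspace coherence. We prove that, with a suitable weight, $1-p_j\gtrsim\mu_j\log n$ suffices for every pair of bases. The factor drops to $\sqrt{\log n}$ if the $p_j$ stay away from one and the mutual coherence is $O(1/\log n)$. For equal probabilities $p_j\ge1/2$ and dyadic sizes, we determine the worst-case threshold up to constants as a function of the dimension, sparsity, probability and mutual coherence. In particular, any fixed set of order $n/\log n$ sinusoids with random signs can be separated from random spikes of any fixed density below one.

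**Index Terms**— signal demixing, $\ell_1$ minimization, local subspace coherence, dense corruption, Gaussian concentration.

## 1. INTRODUCTION

Suppose that we observe $z_0=x_0+y_0\in\mathbb R^n$. The vectors $\Psi x_0$ and $\Phi y_0$ are sparse, where $\Psi,\Phi$ are orthogonal matrices with rows $\psi_i^\top,\phi_j^\top$. The standard way to separate the components is to choose $\lambda>0$ and solve

$$\min_{x,y}\ \|\Psi x\|_1+\lambda\|\Phi y\|_1\quad\text{s.t.}\quad x+y=z_0.\tag{P}$$

We call (P) *exact* if $(x_0,y_0)$ is its only minimizer.

Zhou and Liang [1] consider a fixed support of size $s$ for $\Psi x_0$, a support for $\Phi y_0$ that contains each $j$ with probability $p_j$, and random signs. Let $\mu_j$ be the length of the projection of $\phi_j$ onto the subspace carrying $x_0$. Their main theorem states that (P) with $\lambda=1/\log n$ is exact with high probability if

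$$1-p_j\ge C\mu_j\log^2n\quad\text{and}\quad1-p_j\ge n^{-3}\qquad\text{for all }j.\tag{1}$$

This condition does not involve the mutual coherence $\nu:=\max_{i,j}|\langle\psi_i,\phi_j\rangle|$. However, since $\sum_j\mu_j^2=s$, it never allows more than $s=O(n/\log^4n)$.

More is known for flat pairs, meaning $\nu=O(n^{-1/2})$. Candès and Romberg [2] reach total sparsity of order $n/\log n$ for spikes and sines with two random supports. Chen et al. [3] recently found the exact phase transition, at linear sparsity, for a uniformly random joint support. McCoy and Tropp [4] had obtained sharp thresholds for randomly rotated bases. None of these results covers a prescribed support. The coherence bounds of [5] do, but they limit both sparsities to order $n/\log n$. For a prescribed support and a constant fraction of spikes, the best guarantees that we know are those of Li [6] and Nguyen and Tran [7]. They also allow subsampling, and they require $s=O(n/\log^2n)$. The preprint [8] states the order $n/\log n$ for the Fourier basis of prime length with arbitrary signs, but Remark 1 gives a counterexample to that statement.

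We make three contributions within the model of [1].

1. For all pairs of bases, we replace $\log^2n$ in (1) by $\log n$ and remove the second condition.
2. Under an entrywise coherence condition, and for $p_j$ bounded away from one, we reduce the factor to $\sqrt{\log n}$. For flat pairs this gives $s\asymp n/\log n$, a logarithmic factor beyond [6, 7] in the fully sampled case. At fixed confidence it also covers the Haar–Fourier pair, for which $\nu=1$.
3. For equal probabilities $p_j\ge1/2$ and dyadic sizes, we prove a matching worst-case lower bound that holds for every $\lambda$.

The main tool is a splitting of a Gaussian vector into two parts, each bounded in one of the bases. Repeated truncation of this kind was used for Kashin representations in [9] and for dual certificates in [10]. The closest technique is that of Chen et al. [11], who combine repeated clipping of a Gaussian vector with oddness, Gaussian concentration and process comparison. Their rounds draw fresh random rows of a flat matrix. Our rounds use one deterministic matrix and thresholds adapted to each coordinate. Our lower bound builds on the classical Dirac comb example [12].

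Throughout, $n\ge2$, and $c,C$ are positive universal constants that may change from line to line. We write $\gamma$ for a standard Gaussian vector and $\eta_t(x):=\operatorname{sgn}(x)(|x|-t)_+$ for soft thresholding, applied entrywise.

## 2. PRELIMINARY

Let $\theta_x:=\Psi x_0$ and $\theta_y:=\Phi y_0$ have supports $S$ and $T$. Put $U:=\Psi\Phi^\top$, so that $U_{ij}=\langle\psi_i,\phi_j\rangle$.

**Assumption 1** ([1]).
1. *The set $S$ is fixed, with $s:=|S|\ge1$. The indicators $\chi_j:=\mathbb I\{j\in T\}$ are independent, with $\mathbb E\chi_j=p_j$.*
2. *The signs of the nonzero entries of $\theta_x,\theta_y$ are independent, uniform, and independent of $T$. The magnitudes are arbitrary.*

**Definition 1** ([1]). *The local subspace coherences are $\mu_j:=(\sum_{i\in S}U_{ij}^2)^{1/2}$. We write $\bar\mu:=\max_j\mu_j$.*

For $h\in\mathbb R^n$, the letter $g$ always denotes $U^\top h$. Since $h=Ug$, the triangle inequality gives

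$$\|h_S\|_2\le\sum_j\mu_j|g_j|.\tag{2}$$

Put $\epsilon:=\operatorname{sgn}(\theta_x)_S$ and $\omega:=-\operatorname{sgn}(\theta_y)$. We may write $\omega_j=\chi_j\zeta_j$, where the $\zeta_j$ are independent uniform signs, independent of $\chi$ and $\epsilon$. The feasible pairs of (P) have coefficients $(\theta_x-h,\theta_y+g)$. The directional derivative of the objective along $h$ is $-D(h)$, where

$$D(h):=\langle\epsilon,h_S\rangle-\|h_{S^c}\|_1+\lambda E(g),\qquad E(g):=\sum_j\big[\omega_jg_j-(1-\chi_j)|g_j|\big].\tag{3}$$

The objective is convex and piecewise linear. Hence (P) is exact if and only if $D(h)<0$ for every $h\ne0$.

We use the following standard facts.

- **(F1)** [13, 14] If $F$ is $L$-Lipschitz and $M$ is the mean or a median of $F(\gamma)$, then $\mathbb P(F(\gamma)>M+x)\le e^{-x^2/(2L^2)}$ for $x>0$.
- **(F2)** Contraction [13, Thm. 11.6]. For a bounded set $B\subset\mathbb R^n$ and a convex nondecreasing $F$, we have $\mathbb EF(\sup_{b\in B}\sum_j\zeta_j|b_j|)\le\mathbb EF(\sup_{b\in B}\sum_j\zeta_jb_j)$.
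- **(F3)** Borell's lemma [15]. If $W$ is a seminorm of $\gamma$ and $\theta:=\mathbb P(W\le1)>1/2$, then $\mathbb P(W>x)\le\theta((1-\theta)/\theta)^{(x+1)/2}$ for $x\ge1$.
- **(F4)** [13, Thm. 3.17] A convex $1$-Lipschitz function of independent uniform signs has variance at most $4$.
- **(F5)** [16] A real $L$-Lipschitz function on a subset of $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^n$.

## 3. MAIN RESULT AND DISCUSSION

Let $\bar p\in(0,1]$ be any upper bound on the $p_j$, and set $\sigma:=1/\sqrt{\log(e/\bar p)}$. The choice $\sigma=1$ is always allowed.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let Assumption 1 hold, let $\delta\in(0,1/2]$, and put $q_j:=1-p_j$. Suppose that*

$$\lambda q_j\ge C_0\,\mu_j\sqrt{\log(s/\delta)}\qquad\text{for all }j,\tag{4}$$

*and that at least one of the following holds:*

**(A)** $C_0\lambda\sigma\sqrt{\log(n/\delta)}\le1$;

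**(B)** $C_0\lambda\sigma\sqrt{\log(e/q_j)}\le1$ *for all $j$, and*

$$\sum_{i,j:\,U_{ij}\ne0}\exp\Big(-\frac{q_j}{C_0\lambda\sigma^2|U_{ij}|}\Big)\le\delta.$$

*Then (P) is exact with probability at least $1-\delta$.*

*If all $p_j<1/2$ and the hypotheses hold with $q_j:=1-2p_j$ instead, then the signs of $\theta_y$ need not be random. With probability at least $1-\delta$, (P) is exact simultaneously for all $y_0$ such that $\Phi y_0$ is supported in $T$.*

*Outline of the proof.* We separate $D$ into a deterministic norm and centered fluctuations. Symmetrization and contraction reduce the fluctuations caused by $y_0$ to the dual norm of one Gaussian vector. Under (A), a single truncation bounds that dual norm. Under (B), we truncate alternately in the two bases. Section 4 gives the full proof. □

To compare with (1), take $\sigma=1$ and $\delta=n^{-a}$ for a fixed $a\ge1$, and let the constants depend on $a$.

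- With the weight $\lambda=1/\log n$ of [1], condition (A) holds for large $n$, and $q_j\ge C\mu_j\log^{3/2}n$ suffices.
- With $\lambda=c/\sqrt{\log n}$, condition (A) holds, and $q_j\ge C\mu_j\log n$ suffices for every pair of bases.
- If $\min_jq_j\ge q_0>0$ and $\nu\le B/\log n$, then (B) holds for a constant $\lambda$. Thus $q_j\ge C\mu_j\sqrt{\log n}$ suffices, with constants that also depend on $q_0$ and $B$.

For equal probabilities, these regimes are described by the single quantity

$$K(q,\nu):=\min\Big\{\sqrt{\log n},\ \sqrt{\log(e/q)}+\frac{\nu\log n}{q}\Big\}.$$

**Corollary 1.** *Let Assumption 1 hold with $p_j=1-q<1$, and let the mutual coherence be at most $\nu$. For each $a\ge1$ there is a constant $C_a$ such that the following holds for all $\delta\in[n^{-a},1/2]$. If*

$$q\ge C_a^2\,K(q,\nu)\,\bar\mu\sqrt{\log(s/\delta)},$$

*then (P) with $\lambda=1/(C_aK(q,\nu))$ is exact with probability at least $1-\delta$.*

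*Proof.* Take $\sigma=1$ and $C_a=(a+2)C_0$. Then (4) holds. If $K=\sqrt{\log n}$, then (A) holds. Otherwise the first part of (B) holds, and the sum in (B) is at most $n^{2-C_a/C_0}\le\delta$. □

The next theorem shows that no part of this bound can be improved in the worst case. Let $H_r$ denote the orthogonal Walsh–Hadamard matrix of order $r$, a power of two.

**Theorem 2.** *There are universal constants $c_0,n_0>0$ with the following property. Let $n\ge n_0$ and $s\le n/2$ be powers of two, let $q\in(0,1/2]$, and let $\nu\in[\sqrt{2/n},1]$. Then there are two orthonormal bases of mutual coherence at most $\nu$, and a support of size $s$ with $\bar\mu=\sqrt{2s/n}$, for which the following holds. Under Assumption 1 with $p_j=1-q$, if*

$$q\le c_0\,K(q,\nu)\,\bar\mu\sqrt{\log(2s)},\tag{5}$$

*then for every $\lambda>0$, (P) fails to be exact with probability at least $1/4$. The same conclusion holds for the pair $\Psi=H_n$, $\Phi=I$, with $\nu=n^{-1/2}$ and a support satisfying $\bar\mu=\sqrt{s/n}$.*

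At a fixed confidence, say $\delta=1/8$, Corollary 1 and Theorem 2 differ only by a constant. Taking $\nu=1$, $q=1/2$ and $s\asymp n/\log^2n$ shows that the factor $\log n$ for general bases cannot be replaced by $o(\log n)$. Particular supports may of course behave better than the worst case.

**Example 1. Flat pairs.** Suppose that $\nu\le B/\sqrt n$, as holds for the real Fourier, cosine or Walsh basis paired with the canonical basis. Let $p_j=1-q$. Then $\bar\mu\le B\sqrt{s/n}$. Considering $q\le n^{-1/4}$ and $q>n^{-1/4}$ separately gives $K\le C_B\sqrt{\log(e/q)}$. By Corollary 1, every fixed support is recovered with probability at least $1-\delta$ when

$$s\log(s/\delta)\le c_{a,B}\,\frac{nq^2}{\log(e/q)}.$$

For constant $q$ this allows $s\asymp n/\log n$, compared with $n/\log^4n$ in [1] and $n/\log^2n$ in [6, 7]. For the Walsh basis, fixed $\delta$ and $q\le1/2$, Theorem 2 shows that the dependence on both $s$ and $q$ is optimal.

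**Example 2. Haar wavelets and the real Fourier basis.** Let $n$ be a power of two. Order the wavelets $\psi_i$ by scale and the Fourier vectors $\phi_j$ by frequency. The two bases share the constant vector, so $\nu=1$.

A wavelet at scale $l$ has $n2^{-l}$ nonzero entries, each of modulus $\sqrt{2^l/n}$. For a Fourier vector of frequency $k\in[1,n/2]$,

$$|U_{ij}|\le C\,2^{-l/2}\min\{k2^{-l},\,2^l/k\}.$$

The first bound uses the zero mean of the wavelet. The second follows by summing a geometric series on each half of its support. Consequently $|U_{ij}|\le C/\sqrt{\max(i,j)}$ for all $i,j$.

If all $q_j\ge q$, then (B) holds with $\sigma=1$ and $\lambda=cq/\log(1/\delta)$, independently of $n$. Suppose that $S$ omits the constant vector and contains at most $\rho2^l$ wavelets at each scale $l$. Summing the squared bound over the scales gives $\mu_j^2\le C\rho$. For fixed $q$ and $\delta$, Theorem 1 therefore allows $\rho\asymp1/\log n$, and hence $s\asymp n/\log n$.

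**Example 3. The unweighted program.** The experiments in [1] use $\lambda=1$, which the theorem there does not cover. Suppose that $\nu\le c/\log n$, $\bar\mu\le c/\sqrt{\log n}$ and $\bar p=c$, with $c$ sufficiently small. Then $\sigma$ is small, and (4) and (B) hold with $\lambda=1$, $\delta=1/n$ and $q_j=1-2p_j$. Thus the unweighted program is exact with probability at least $1-1/n$, for all signs of $\theta_y$ at once.

**Remark 1.** It is suggested in [1] that the random signs can be removed. This is impossible for $\theta_x$ at these sparsities. Take $\Phi=I$ and put unit coefficients on the cosines of frequencies $1,\dots,s$. The bound on the Dirichlet kernel gives $\|x_0\|_1\le C\sqrt n\log n$. Hence $(0,z_0)$ has a smaller objective than $(x_0,y_0)$ once $s>C\lambda\sqrt n\log n$. The same example works for the complex Fourier basis of prime length, which contradicts the arbitrary-sign statement in [8].

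## 4. PROOFS

### 4.1. A single truncation

**Lemma 1.** *Let $\xi\in\mathbb R^S$ be a vector of independent uniform signs or a standard Gaussian vector, and let $\delta\in(0,1/2]$. With probability at least $1-\delta/32$, every $h$ satisfies*

$$\langle\xi,h_S\rangle\le C\sqrt{\log(s/\delta)}\sum_j\mu_j|g_j|+\tfrac1{16}\|h_{S^c}\|_1.$$

*Proof.* Put $v_j:=\sum_{i\in S}U_{ij}\xi_i$. Then $\langle\xi,h_S\rangle=\langle v,g\rangle$ and $\mathbb P(|v_j|>x\mu_j)\le2e^{-x^2/2}$. Let $t:=\sqrt{2\log(2^{15}s/\delta)}$ and $r_j:=\eta_{t\mu_j}(v_j)$. Integrating the tail gives

$$\mathbb Er_j^2\le\mu_j^2\int_0^\infty4xe^{-(t+x)^2/2}\,dx\le4\mu_j^2e^{-t^2/2}.$$

Since $\sum_j\mu_j^2=s$, Markov's inequality gives $\|r\|_2\le1/16$ with probability at least $1-\delta/32$. On this event, $\langle v,g\rangle\le t\sum_j\mu_j|g_j|+\|h\|_2/16$. Finally, use $\|h\|_2\le\|h_S\|_2+\|h_{S^c}\|_1$ and (2). □

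### 4.2. Alternating truncation

**Lemma 2.** *Let $\beta\ge1$, $\ell>1$, and $\alpha_j\ge\max\{e^{-\beta^2},\,8\beta\mu_j\sqrt\ell\}$ for all $j$. Put*

$$\Delta:=se^{-\ell}+\sum_{i,j:\,U_{ij}\ne0}\exp(-\beta\alpha_j/|U_{ij}|).$$

*With probability at least $1-\Delta$, every $h$ satisfies*

$$\langle\gamma,g\rangle\le300\Big(\beta\|h_{S^c}\|_1+\sum_j\alpha_j|g_j|\Big).$$

*Proof.* We may assume that $\Delta<1$.

*Step 1: weights and levels.* Regard the row indices $I\supset S$ and the column indices $J$ of $U$ as disjoint sets. Write $A_{ij}=A_{ji}:=U_{ij}$ for $i\in I$, $j\in J$. Give each index $u$ a weight $w_u$ and a level $\ell_u$:

| index | weight | level |
|---|---|---|
| $j\in J$ | $\alpha_j$ | $\min_i\beta\alpha_j/\lvert U_{ij}\rvert$ |
| $i\in I\setminus S$ | $\beta$ | $\min_j\beta\alpha_j/\lvert U_{ij}\rvert$ |
| $i\in S$ | $s^{-1/2}$ | $\ell_*:=\beta^2\ell$ |

All levels are finite and positive. Both $\sum_{u\in I}e^{-\ell_u}$ and $\sum_{u\in J}e^{-\ell_u}$ are at most $\Delta$. For $u,v\notin S$ on opposite sides,

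$$|A_{uv}|\le\frac{w_uw_v}{\max(\ell_u,\ell_v)}\le w_uw_v\,\ell_u^{-1/4}\ell_v^{-3/4}.\tag{6}$$

For $k\ge0$, let $m_k:=16^k\beta^2$. Let $V_k:=I$ for even $k$ and $V_k:=J$ for odd $k$. Call $u\in V_k$ *active* at step $k$ if $\ell_u>m_k$. All of $S$ is active at step $0$. Define

$$t_{k,u}:=40w_u\Big[2^{-k}+\Big(\frac{m_k}{\ell_u}\Big)^{1/4}\mathbb I\{m_k<\ell_u\}+\frac14\Big(\frac{m_k}{\ell_*}\Big)^{1/2}\mathbb I\{m_k<16\ell_*\}\Big].$$

Summing three geometric series gives $\sum_kt_{k,u}\le40w_u(2+2+\frac43)\le240w_u$.

*Step 2: the iteration.* Start with $f_0:=U\gamma$. For $u\in V_k$ and $v\in V_{k+1}$, set

$$r_{k,u}:=\begin{cases}\eta_{t_{k,u}}(f_{k,u}),&u\text{ active},\ u\notin S,\\ f_{k,u},&u\text{ active},\ u\in S,\\ 0,&u\text{ inactive},\end{cases}\qquad f_{k+1,v}:=\sum_{u\in V_k}A_{vu}r_{k,u}.$$

The vectors $f_k$ and $r_k$ are odd functions of $\gamma$, and they are $1$-Lipschitz in the Euclidean norm. They vanish for large $k$, because all indices eventually become inactive. Telescoping gives

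$$\gamma=a+U^\top b,\qquad a:=\sum_{k\text{ odd}}(f_k-r_k),\qquad b:=\sum_{k\text{ even}}(f_k-r_k).$$

An active index always satisfies $|f_{k,u}-r_{k,u}|\le t_{k,u}$. Suppose also that

$$|f_{k,u}|\le t_{k,u}\quad\text{for every }k\text{ and every inactive }u\in V_k.\tag{7}$$

Then $|a_j|\le240\alpha_j$, $\|b_{S^c}\|_\infty\le240\beta$ and $\|b_S\|_2\le240$. By (2), we have $\|h_S\|_2\le\frac18\sum_j\alpha_j|g_j|$. The desired inequality now follows from $\langle\gamma,g\rangle=\langle a,g\rangle+\langle b,h\rangle$. It remains to show that (7) has probability at least $1-\Delta$.

*Step 3: the induction hypothesis.* Let $V_k'$ be $V_k$ with the active elements of $S$ removed, and put $L_{k,u}:=t_{k,u}/(40\sqrt{m_k})$. We construct closed symmetric sets $\mathbb R^n=G_0\supset G_1\supset\cdots$ such that:

(i) for $u\in V_k'$, the restriction of $f_{k,u}$ to $G_k$ is $L_{k,u}$-Lipschitz;

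(ii) $\mathbb P(G_{k-1}\setminus G_k)\le\Delta e^{-m_k}$ for $k\ge1$.

Here sets are identified with the events that $\gamma$ belongs to them. Property (i) holds for $k=0$, since $L_{0,u}\ge1$ for $u\in I\setminus S$.

Property (i) implies a tail bound. Extend the restriction by (F5) and take the odd part of the extension. The resulting function is $L_{k,u}$-Lipschitz, has mean zero, and agrees with $f_{k,u}$ on $G_k$. By (F1),

$$\mathbb P\big(G_k\cap\{|f_{k,u}|>t_{k,u}/2\}\big)\le2e^{-200m_k},\qquad u\in V_k'.\tag{8}$$

Suppose that $G_0,\dots,G_k$ have been constructed. Let $\varphi(x):=\min\{1,(2|x|-1)_+\}$. This function is even and $2$-Lipschitz. It vanishes for $|x|\le1/2$ and equals one for $|x|\ge1$. For $v\in V_{k+1}'$, define

$$Y_v:=\Big(\sum_{u\in V_k\setminus S,\ u\text{ active}}A_{vu}^2\,\varphi(f_{k,u}/t_{k,u})^2\Big)^{1/2},$$

and set

$$G_{k+1}:=G_k\cap\{Y_v\le L_{k+1,v}/2\text{ for all }v\in V_{k+1}'\}.$$

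This set is closed and symmetric. In the next two steps, fix $v\in V_{k+1}'$ and write $L:=L_{k+1,v}$.

*Step 4: proof of (i).* Take $\gamma,\gamma'\in G_{k+1}$, and let $R$ be the support of $r_k(\gamma)-r_k(\gamma')$. Each $u\in R\setminus S$ is active and has $\varphi(f_{k,u}/t_{k,u})=1$ at one of the two points. Hence

$$\sum_{u\in R\setminus S}A_{vu}^2\le Y_v(\gamma)^2+Y_v(\gamma')^2\le L^2/2.$$

If $R$ meets $S$, then $v\in J$ and $m_{k+1}<16\ell_*$. The third term of $t_{k+1,v}$ then gives $L\ge\alpha_v/(4\sqrt{\ell_*})\ge2\mu_v$, so $\sum_{u\in S}A_{vu}^2\le L^2/4$. In either case $\sum_{u\in R}A_{vu}^2\le L^2$. By Cauchy–Schwarz,

$$|f_{k+1,v}(\gamma)-f_{k+1,v}(\gamma')|\le L\|r_k(\gamma)-r_k(\gamma')\|_2\le L\|\gamma-\gamma'\|_2.$$

*Step 5: proof of (ii).* We first note that $w_v\ge e^{-8m_k}$. This is immediate for $v\notin S$. If $v\in S$, then $v$ is inactive at step $k+1$, and $\Delta<1$ gives $s\le e^{\ell_*}\le e^{16m_k}$.

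The first term of $t_{k+1,v}$ therefore gives $L\ge e^{-8m_k}/m_{k+1}$. By (8) and $\sum_uA_{vu}^2=1$, we have $\mathbb E[Y_v^2\,\mathbb I_{G_k}]\le2e^{-200m_k}$. Markov's inequality yields

$$\mathbb P\big(G_k\cap\{Y_v>L/4\}\big)\le8192\,m_k^2e^{-184m_k}\le e^{-2m_{k+1}}.\tag{9}$$

If $v$ is inactive at step $k+1$, the right side is at most $e^{-\ell_v-m_{k+1}}$.

Now let $v$ be active, so that $v\notin S$. By induction, $\mathbb P(G_k^c)\le1/4$. Together with (9), this shows that $Y_v$ has a median at most $L/4$. By (6) and the second term of $t_{k,u}$, the function $Y_v$ is Lipschitz on all of $\mathbb R^n$ with constant at most

$$\max_{u\in V_k\setminus S,\ u\text{ active}}\frac{2|A_{vu}|}{t_{k,u}}\le\Lambda:=\frac{w_v}{20}\,m_k^{-1/4}\ell_v^{-3/4}.$$

The second term of $t_{k+1,v}$ gives $L\ge\frac12w_vm_k^{-1/4}\ell_v^{-1/4}$. Hence $L/(4\Lambda)\ge\frac52\sqrt{\ell_v}$, and (F1) yields

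$$\mathbb P(Y_v>L/2)\le e^{-3\ell_v}\le e^{-\ell_v-m_{k+1}}.$$

Summing over $v\in V_{k+1}'$ proves (ii) and completes the induction.

*Step 6: conclusion.* For an inactive $u$, the bound in (8) is at most $2e^{-\ell_u-199m_k}$. Thus (7) fails with probability at most

$$\Delta\sum_{k\ge1}e^{-m_k}+2\Delta\sum_{k\ge0}e^{-199m_k}\le\Delta.\qquad\square$$

### 4.3. Proof of Theorem 1

*Step 1: a deterministic norm.* Put

$$\mathcal N(h):=\|h_{S^c}\|_1+\lambda\sum_jq_j|g_j|.$$

By (2) and (4), $\mathcal N(h)\ge\|h\|_2$, so $\mathcal N$ is a norm. With all suprema taken over $\mathcal N(h)\le1$, define $\|v\|_*:=\sup\langle v,g\rangle$ and

$$Z_1:=\sup\langle\epsilon,h_S\rangle,\qquad Z_2:=\lambda\|\omega\|_*,\qquad Z_3:=\lambda\sup\sum_j(\chi_j-p_j)|g_j|.$$

For $q_j=1-p_j$, formula (3) gives $D(h)\le(Z_1+Z_2+Z_3-1)\mathcal N(h)$.

For the second assertion, every $\theta_y$ supported in $T$ satisfies $E(g)\le\sum_j(2\chi_j-1)|g_j|$. With $q_j=1-2p_j$, this gives $D(h)\le(Z_1+2Z_3-1)\mathcal N(h)$. In this case we use $\omega_j:=\chi_j\zeta_j$ below only as an auxiliary variable.

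In both cases it suffices to have $Z_1\le1/16$, $Z_2<1/5$ and $Z_3<2/5$. By Lemma 1 and (4), the first inequality holds with probability at least $1-\delta/32$ if $C_0$ is large.

*Step 2: comparison with a Gaussian vector.* Let $F(x):=(10x-1)_+$, and let $\chi'$ be an independent copy of $\chi$. Jensen's inequality, symmetry, convexity and (F2), applied conditionally on $\chi$, give

$$\begin{aligned}\mathbb EF(Z_3/2)&\le\mathbb EF\Big(\frac\lambda2\sup\sum_j\zeta_j(\chi_j-\chi_j')|g_j|\Big)\\&\le\mathbb EF\Big(\lambda\sup\sum_j\zeta_j\chi_j|g_j|\Big)\le\mathbb EF(Z_2).\end{aligned}$$

To bound $\mathbb EF(Z_2)$, realize $\omega_j$ as $\operatorname{sgn}(\gamma_j)\mathbb I\{|\gamma_j|>\tau_j\}$, where $\mathbb P(|\gamma_j|>\tau_j)=p_j$. If $p_j>0$, then $\mathbb E[\gamma_j\mid\omega]=\kappa_j\omega_j$ with $\kappa_j\ge\max\{\tau_j,\sqrt{2/\pi}\}$. The bound $p_j\ge\sqrt{2/\pi}\,e^{-(\tau_j+1)^2/2}$ implies $\log(e/p_j)\le9\kappa_j^2$, and so $1/\kappa_j\le3\sigma$.

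Thus $\omega=\mathbb E[Q\gamma\mid\omega]$ for a diagonal matrix $Q$ with entries in $[0,3\sigma]$, where $Q_{jj}:=0$ if $p_j=0$. Moreover, $3\sigma\gamma$ has the law of $Q\gamma$ plus an independent centered Gaussian vector. Two applications of Jensen's inequality give

$$\mathbb EF(Z_2)\le\mathbb E(W-1)_+,\qquad W:=30\lambda\sigma\|\gamma\|_*.$$

Step 3 shows that $\mathbb P(W>1)\le\delta/8$. Given this, (F3) yields $\mathbb P(W>x)\le\frac\delta8\,3^{-(x-1)/2}$ for $x\ge1$. Hence $\mathbb E(W-1)_+\le\delta/4$. Since $F(1/5)=1$, each of the events $Z_2\ge1/5$ and $Z_3\ge2/5$ has probability at most $\delta/4$. The total failure probability is therefore less than $\delta$.

*Step 3: the Gaussian estimate.* Assume (A). With probability at least $1-\delta/16$, we have $\|U\gamma\|_\infty\le\sqrt{2\log(32n/\delta)}$. Apply Lemma 1 to $\xi=(U\gamma)_S$ and use (4). With probability at least $1-\delta/8$, every $h$ satisfies

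$$\langle\gamma,g\rangle=\langle U\gamma,h\rangle\le C\sqrt{\log(n/\delta)}\;\mathcal N(h).$$

On this event, $W\le C/C_0\le1$.

Assume (B). Put $\kappa:=9000$, take $C_0\ge5\kappa^2$, and set

$$\beta:=\frac1{\kappa\lambda\sigma},\qquad\alpha_j:=\beta\lambda q_j=\frac{q_j}{\kappa\sigma},\qquad\ell:=\log(32s/\delta).$$

The first part of (B) gives $\beta\ge4\sqrt{\log(e/q_j)}$. Hence $\beta\ge1$ and $e^{-\beta^2}\le(q_j/e)^{16}\le\alpha_j$. Since $\ell\le6\log(s/\delta)$, condition (4) gives $\alpha_j\ge8\beta\mu_j\sqrt\ell$.

Each term $\exp(-\beta\alpha_j/|U_{ij}|)$ is at most the fifth power of the corresponding term in (B). Therefore $\Delta\le\delta/32+\delta^5\le\delta/8$. By Lemma 2, with probability at least $1-\delta/8$ we have $\|\gamma\|_*\le300\beta$, which means $W\le1$. □

### 4.4. Proof of Theorem 2

**Lemma 3.** *Let $\xi\in\mathbb R^r$ consist of independent uniform signs. Suppose that $t\ge1$ and $M:=(re^{-48t^2}/8)^{1/2}\ge20$. Then $\|\eta_t(H_r\xi)\|_2\ge M/2$ with probability at least $0.9$.*

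*Proof.* Each entry of $H_r\xi$ has the law of $X:=r^{-1/2}\sum_j\xi_j$. The hypothesis implies $a:=6t\le\sqrt r$. Since $\log\cosh x\ge x^2/3$ on $[0,1]$, we have $\mathbb Ee^{aX}\ge e^{a^2/3}$. Also $\mathbb Ee^{2aX}\le e^{2a^2}$. The Paley–Zygmund inequality gives

$$\mathbb P(X\ge t+\tfrac12)\ge\mathbb P\big(e^{aX}\ge\tfrac12\mathbb Ee^{aX}\big)\ge\tfrac14e^{-48t^2}.$$

Thus $R:=\|\eta_t(H_r\xi)\|_2$ satisfies $\mathbb ER^2\ge M^2$. The variable $R$ is the distance from $H_r\xi$ to a cube, so (F4) gives $\operatorname{Var}R\le4$. Hence $\mathbb ER\ge0.99M$, and Chebyshev's inequality completes the proof. □

*The construction.* Put $d:=n/2$, $\Phi:=I$, and

$$\Psi=U:=H_d\oplus(I_{d/m}\otimes H_m),$$

where $m\in[\nu^{-2},d]$ is a power of two. We take $m=d$ if $q\le n^{-1/4}$, and otherwise choose $m$ in Step 4. The mutual coherence is at most $\nu$.

Write $H_d=H_s\otimes H_{d/s}$, and let $S:=\{(a,1):a\in[s]\}$ in the first block. Then $\bar\mu=\sqrt{s/d}$. By (3), it suffices to find $h\ne0$ with $D(h)\ge0$. We take $n_0$ sufficiently large throughout.

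*Step 1: small weights.* With probability at least $0.9$,

$$\|H_s\epsilon\|_\infty\ge c_1\sqrt{\log(2s)}$$

for a universal $c_1>0$. For large $s$, this follows from Lemma 3 with $t=\sqrt{\log s}/10$. For bounded $s$, it follows from $\|H_s\epsilon\|_\infty\ge1$.

Choose $h=\pm H_se_a\otimes e_1$ in the first block so that $\langle\epsilon,h_S\rangle=\|H_s\epsilon\|_\infty$. Then $h_{S^c}=0$ and $\|g\|_1=1/\bar\mu$. Moreover, $g$ is independent of $\omega$.

Conditionally on $\epsilon$, we have $\langle\omega,g\rangle\ge0$ with probability at least $1/2$. By Markov's inequality, $\sum_j(1-\chi_j)|g_j|\le10q/\bar\mu$ with probability at least $0.9$. Thus (P) fails with probability at least $0.9\cdot0.4>1/4$ whenever

$$\lambda q\le\tfrac1{10}c_1\bar\mu\sqrt{\log(2s)}.\tag{10}$$

In the remaining steps we use $D(h)\ge\lambda E(g)-\|h\|_1$.

*Step 2: weights above a constant.* Take $g=\omega$. Then $E(g)=|T|$ and $\|h\|_1\le\sqrt{n|T|}$. Since $|T|\ge n/4$ with probability at least $0.9$, (P) fails with at least this probability when $\lambda\ge2$.

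*Step 3: the term $\sqrt{\log(e/q)}$.* Put $\tilde q:=\max\{q,n^{-1/4}\}$ and $t:=\frac1{10}\sqrt{\log(1/\tilde q)}$. Suppose that $t\ge1$. Restrict $\zeta$ to the first block, and let $h:=\eta_t(H_d\zeta)$ there, with $h=0$ elsewhere. Lemma 3 gives, with probability at least $0.9$,

$$\|h\|_2\ge\sqrt{d/32}\;\tilde q^{\,0.24}\ge20q\sqrt d.$$

The vector $h$ is independent of $\chi$. So, with probability at least $0.9$, we also have $\sum_j(1-\chi_j)|g_j|\le10q\sqrt d\,\|h\|_2$. When both events hold,

$$\begin{aligned}E(g)&\ge\langle\zeta,g\rangle-2\sum_j(1-\chi_j)|g_j|\\&\ge t\|h\|_1+\|h\|_2^2-20q\sqrt d\,\|h\|_2\ge t\|h\|_1.\end{aligned}$$

Hence (P) fails with probability at least $0.8$ when $\lambda\ge1/t$. Using Step 2 when $t<1$, we obtain failure with probability at least $0.8$ whenever

$$\lambda\ge C/\sqrt{\log(e/\tilde q)}.\tag{11}$$

*Step 4: the coherence term.* Suppose that $q>n^{-1/4}$. Choose a power of two $r$ with

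$$\tfrac1{40}\log n<q^2r\le\tfrac1{20}\log n.$$

Let $m$ be the least power of two that is at least $\max\{r,\nu^{-2}\}$. Then $m\le d$.

Split the second block into consecutive runs of length $r$. There are at least $\sqrt n/\log n$ runs. If $g$ is the indicator of a run, then $H_m=H_{m/r}\otimes H_r$ gives $\|h\|_1=\sqrt m$. Also, $E(g)$ is a sum of $r$ independent signs $\omega_j-(1-\chi_j)$, each with mean $-q$.

If these signs instead had mean $+q$, Chebyshev's inequality would place their sum in $[qr/2,3qr/2]$ with probability at least $1/2$. On that event, the likelihood ratio of the true law to the tilted law is at least

$$\Big(\frac{1-q}{1+q}\Big)^{3qr/2}\ge e^{-9q^2r/2}\ge n^{-1/4}.$$

Thus each run has $E(g)\ge qr/2$ with probability at least $n^{-1/4}/2$, independently of the others. Some run has this property with probability at least $0.9$. In that case (P) fails for $\lambda\ge2\sqrt m/(qr)$, and in particular for

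$$\lambda\ge C\big/\min\{\sqrt{\log n},\ \nu\log n/q\}.\tag{12}$$

*Step 5: conclusion.* If $q\le n^{-1/4}$, then $K(q,\nu)\le2\sqrt{\log(e/\tilde q)}$. Otherwise, $K(q,\nu)$ is at most twice the larger of the denominators in (11) and (12). In both cases, every $\lambda\ge C/K(q,\nu)$ fails with probability at least $1/4$. For smaller $\lambda$, condition (5) with $c_0$ sufficiently small implies (10). This proves the first assertion.

For $U=H_n$, take $d=n$ and omit the second block. Steps 1–3 apply unchanged. Step 4 is unnecessary, because $K(q,n^{-1/2})\le C\sqrt{\log(e/\tilde q)}$. □

## 5. CONCLUSION

In the model of a fixed support, a Bernoulli support and random signs, the local subspace coherence condition of [1] needs only one logarithmic factor. It needs only the square root of that factor when the $p_j$ stay away from one and the bases satisfy a mild coherence condition. For equal probabilities $p_j\ge1/2$ and dyadic sizes, the worst-case threshold of (P) is $q\asymp K(q,\nu)\,\bar\mu\sqrt{\log(2s)}$. We have not optimized the constants, and we do not characterize the threshold for each individual support or for arbitrary unequal probabilities.

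## 6. REFERENCES

[1] Y. Zhou and Y. Liang, "Demixing sparse signals via convex optimization," in *Proc. IEEE ICASSP*, 2017.

[2] E. J. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, 2006.

[3] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[4] M. B. McCoy and J. A. Tropp, "Sharp recovery bounds for convex demixing, with applications," *Found. Comput. Math.*, vol. 14, 2014.

[5] G. Pope, A. Bracher, and C. Studer, "Probabilistic recovery guarantees for sparsely corrupted signals," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013.

[7] N. H. Nguyen and T. D. Tran, "Exact recoverability from dense corrupted observations via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

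[8] D. Su, "Data recovery from corrupted observations via $\ell_1$ minimization," arXiv:1601.06011.

[9] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] J. Wright and Y. Ma, "Dense error correction via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[11] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

[12] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[15] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

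[16] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.
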